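\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kde}{\mathrm{kde}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\norm}[1]{\| #1 \|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Drifting from One Inequality:\\
An Elementary Proof of the Core Equivalence for Gaussian KDE}
\author{Claude}
\date{Autonomous unpublished manuscript}

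\begin{document}

\maketitle

\begin{abstract}
The main theorem of Cao, Wei and Liu states that the Gaussian drifting field between two arbitrary probability measures equals $h^2(\nabla\log p_\kde-\nabla\log q_\kde)$, where $h$ is the bandwidth of the kernel density estimate (KDE). The proofs we know differentiate under an integral sign. We prove the theorem in the same generality by averaging one elementary inequality. The existence of the field, the differentiability of the KDE and the value of its gradient all come out of this step. The kernel is never differentiated, and no limit is exchanged with an integral. We also give self-contained proofs of two consequences: the field is the rescaled KL velocity evaluated at the smoothed densities, and it vanishes identically only when $p=q$. The second proof needs neither Fourier analysis nor kernel mean embeddings.
\end{abstract}

\section{Introduction}
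\label{sec:intro}

A Drifting Model~\cite{deng} trains a one-step generator by moving its outputs along a vector field $\bV_{p,q}$. The field pulls samples toward the data distribution $p$ and pushes them away from the generated distribution $q$. For a Gaussian kernel of bandwidth $h$, the \emph{core equivalence} of Cao, Wei and Liu~\cite[Theorem~4.9]{cao} identifies it:
\begin{equation}
\label{eq:core}
\bV_{p,q}(\bx)=h^2\bigl(\nabla\log p_\kde(\bx)-\nabla\log q_\kde(\bx)\bigr).
\end{equation}
The identity holds at every point, and $p$ and $q$ need have neither densities nor moments.

For finitely supported measures, \eqref{eq:core} is the chain rule. The analytic work lies in passing to arbitrary measures. The usual proof computes the gradient of the kernel, bounds it, and hands that work to the Leibniz integral rule, which rests on the mean value theorem and dominated convergence. These steps can all be dropped.

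\paragraph{Our key observation.} Shifting a Gaussian multiplies it by an exponential, and the Gaussian decays fast enough to absorb the whole tail of the exponential series. What remains is an error that does not depend on the sample, so it survives averaging. For every probability measure $\mu$, with mean-shift vector $\bV_\mu$,
\begin{equation}
\label{eq:key}
\Bigl|\,e^{\norm{\bu}^2/2}\,\mu_\kde(\bx+h\bu)-\mu_\kde(\bx)\Bigl(1+\tfrac1h\inner{\bu}{\bV_\mu(\bx)}\Bigr)\Bigr|\le 2\norm{\bu}^2
\qquad(\norm{\bu}\le1).
\end{equation}

We obtain three results from it:
\begin{enumerate}[leftmargin=*,nosep]
\item \textbf{Core equivalence}: the term linear in $\bu$ gives~\eqref{eq:core}, with no preliminary regularity theorem (Theorem~\ref{thm:core}).
\item \textbf{KL velocity}: the field is $h^2$ times the Wasserstein velocity of the KL divergence at the smoothed densities (Corollary~\ref{cor:kl}).
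\item \textbf{Identifiability}: a zero field forces $p=q$, by repeated halving of the smoothing variance (Corollary~\ref{cor:ident}).
\end{enumerate}

\medskip
All three statements are known, and our contribution concerns only the proofs. The shortest earlier derivations of~\eqref{eq:core} that we know are the direct computations in~\cite{gretton,lee}. Section~\ref{sec:comparison} compares our argument with these as well as with~\cite{cao}.

\section{Related Work}
\label{sec:related}

\paragraph{Drifting Models.}
Deng et al.~\cite{deng} introduced drifting. The Gaussian field appeared earlier in Weber's score-difference flow~\cite{weber}. Lai et al.~\cite{lai} and Turan et al.~\cite{turan} obtained~\eqref{eq:core} and Gaussian identifiability concurrently with~\cite{cao}. Lee and Chun~\cite{lee} extended identifiability to Mat\'ern kernels, including the Laplace kernel.

\paragraph{Mean shift and Tweedie's formula.}
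For one measure, the identity behind~\eqref{eq:core} is the mean-shift formula~\cite{fukunaga,cheng}, known in statistics as Tweedie's formula~\cite{robbins,efron}. Hansen and Tong~\cite[Appendix~A.1]{hansen} write out its dominated convergence proof. Viewing a Gaussian shift as an exponential tilt is classical~\cite{efron}. So is bounding the tail of the exponential series, which supplies the dominating function in the textbook treatment of exponential families~\cite[Section~2.7]{lehmann}. We borrow both ideas. With the Gaussian weight the bound becomes a constant, and we keep its factor $\norm{\bu}^2$ in place of an appeal to a convergence theorem.

\paragraph{Wasserstein gradient flows.}
The velocity of the KL flow is classical~\cite{jko,ags}. Gretton et al.~\cite{gretton} pointed out that evaluating this velocity at smoothed densities differs from taking the gradient flow of the smoothed divergence as a functional of $q$. We follow their distinction (Remark~\ref{rem:scope}).

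\paragraph{Injectivity of Gaussian smoothing.}
The identifiability proofs in~\cite{turan,lee} use Fourier uniqueness, and the one in~\cite{cao} uses the Fourier criterion for characteristic kernels~\cite{sriperumbudur}. We use the folklore argument that a self-adjoint semigroup is injective because $\ker A^2=\ker A$. The integral identity it needs is the familiar expression of a kernel discrepancy as an $L^2$ distance between density estimates~\cite{twosample}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

We write $\mathcal P(\R^d)$ for the Borel probability measures on $\R^d$. Norms and inner products are Euclidean. The density of $\mathcal N(0,tI)$ is $g_t$.

\subsection{Kernel Density Estimation}

\begin{definition}[Gaussian KDE]
For $h>0$ and $\mu\in\mathcal P(\R^d)$, set
\[
k_h(\bx,\by)=e^{-\norm{\bx-\by}^2/(2h^2)},
\qquad
\mu_\kde(\bx)=\int k_h(\bx,\by)\dd\mu(\by).
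\]
\end{definition}

Since $0<k_h\le1$, we have $0<\mu_\kde\le1$. The normalized function $\bar\mu=(2\pi h^2)^{-d/2}\mu_\kde=g_{h^2}*\mu$ is a probability density.

\subsection{Wasserstein Gradient Flows}

\begin{definition}[First variation and velocity]
\label{def:velocity}
Consider a functional $\mathcal F[\rho]=\int F(\bx,\rho(\bx))\dd\bx$ and a positive continuous density $\rho$. A continuous function $\Phi$ is a \emph{first variation} of $\mathcal F$ at $\rho$ if
\[
\int\bigl[F(\bx,\rho+\epsilon\eta)-F(\bx,\rho)\bigr]\dd\bx=\epsilon\int\Phi\,\eta\dd\bx+o(\epsilon)
\]
for every continuous, compactly supported $\eta$ of integral zero. The \emph{Wasserstein-2 velocity} of $\mathcal F$ at $\rho$ is $-\nabla\Phi$.
\end{definition}

The left side is $\mathcal F[\rho+\epsilon\eta]-\mathcal F[\rho]$ whenever $\mathcal F[\rho]$ is finite. This definition is needed only for Corollary~\ref{cor:kl}.

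\subsection{The Drifting Model}

With the Gaussian kernel, the field of~\cite{deng} is a difference of two mean-shift vectors:
\begin{equation}
\label{eq:field}
\bV_{p,q}=\bV_p-\bV_q,
\qquad
\bV_\mu(\bx)=\frac{1}{\mu_\kde(\bx)}\int k_h(\bx,\by)(\by-\bx)\dd\mu(\by).
\end{equation}

\section{Method: Drifting from One Inequality}
\label{sec:method}

We state the main theorem first and then its two consequences. The proof of the theorem uses nothing beyond the definitions of $\mu_\kde$ and $\bV_\mu$.

\subsection{Foundation: The Core Equivalence}

\begin{theorem}[Core equivalence; proof in Appendix~\ref{app:core}]
\label{thm:core}
For every $h>0$ and all $p,q\in\mathcal P(\R^d)$, the field~\eqref{eq:field} is defined everywhere, $p_\kde$ and $q_\kde$ are differentiable, and
\[
\bV_{p,q}(\bx)=h^2\bigl(\nabla\log p_\kde(\bx)-\nabla\log q_\kde(\bx)\bigr)
\qquad\text{for all }\bx\in\R^d.
\]
\end{theorem}

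The proof cuts the exponential series after its linear term, multiplies by the kernel, and averages. The result is~\eqref{eq:key}, from which the gradient is read off by definition.

\begin{remark}[Regularity as a by-product]
\label{rem:regularity}
For $\norm{\bu}\le1$ we have $e^{\norm{\bu}^2/2}-1\le\norm{\bu}^2$. Since $\mu_\kde\le1$, inequality~\eqref{eq:key} gives
\[
\bigl|\mu_\kde(\bx+h\bu)-\mu_\kde(\bx)-h\inner{\bu}{\nabla\mu_\kde(\bx)}\bigr|\le3\norm{\bu}^2
\]
for all $\mu$, $\bx$, $h$ and $d$. Each partial derivative is therefore a uniform limit of continuous difference quotients, and $\mu_\kde\in C^1$.
\end{remark}

\subsection{The Drifting Field as a KL Velocity}

\begin{corollary}[KL velocity; proof in Appendix~\ref{app:kl}]
\label{cor:kl}
Let $p,q\in\mathcal P(\R^d)$. The Wasserstein-2 velocity of $\rho\mapsto\KL(\rho\|\bar p)=\int\rho\log(\rho/\bar p)\dd\bx$ at $\rho=\bar q$ is $h^{-2}\bV_{p,q}$.
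\end{corollary}

Together with Theorem~\ref{thm:core}, this gives both equalities in the appendix form of the core equivalence~\cite[Theorem~G.1]{cao}.

\begin{remark}[Which density is varied]
\label{rem:scope}
As in that statement, the variable is the smoothed density. Varying $q$ itself in $\KL(\bar q\|\bar p)$ introduces a further convolution~\cite[Section~2.3.2]{gretton}. The gradient-flow wording of~\cite[Corollary~4.10]{cao} should therefore be read in the sense of Corollary~\ref{cor:kl}.
\end{remark}

\subsection{Identifiability by Halving the Variance}

\begin{corollary}[Identifiability; proof in Appendix~\ref{app:ident}]
\label{cor:ident}
Let $p,q\in\mathcal P(\R^d)$. If $\bV_{p,q}\equiv\mathbf 0$ for one bandwidth $h>0$, then $p=q$.
\end{corollary}

A zero field makes the smoothed densities agree at variance $h^2$. Agreement at variance $t$ forces agreement at variance $t/2$, and in the limit the smoothing disappears.

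\section{Comparison with Earlier Proofs}
\label{sec:comparison}

In~\cite{cao}, the core equivalence rests on a bound for the kernel gradient (Proposition~J.1), a regularity theorem (Theorem~C.1), and a score formula with its Gaussian case (Proposition~E.1 and Corollary~E.2). That chain also serves other kernels. For the Gaussian alone it compresses to the computations in~\cite[Section~2.3.1]{gretton} and~\cite[Section~3.1]{lee}, which take differentiation under the integral as given. Citing Tweedie's formula, or the derivative of a log-partition function, moves the same step into the cited result.

Table~\ref{tab:comparison} lists what each route needs in order to be complete. If the Leibniz rule is granted for free, the usual computation takes no more lines than ours. The simplification is that ours is already complete at that length: it invokes no theorem on differentiating integrals or passing to the limit in them.

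\begin{table}[ht]
\centering
\caption{Ingredients of a complete proof of Theorem~\ref{thm:core}.}
\label{tab:comparison}
\begin{tabular}{@{}lll@{}}
\toprule
Step & Leibniz route & Appendix~\ref{app:core}\\
\midrule
Kernel identity & compute $\nabla_\bx k_h$ & expand a square\\
Estimate & bound $\norm{\nabla_\bx k_h}$ & inequality~\eqref{eq:series}\\
Control of difference quotients & mean value theorem & not needed\\
Limit under the integral & dominated convergence & not needed\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Discussion}
\label{sec:conclusion}

The core equivalence for arbitrary probability measures follows by averaging one pointwise inequality. The same inequality supplies the regularity of the KDE, with a remainder bound independent of the measure and the dimension.

\paragraph{Limitations.}
The earlier proof was already short, so the gain is modest and lies in the tools required. Like the theorem, our argument is specific to the Gaussian kernel. We do not treat the separate results of~\cite{cao} on other kernels and divergences, and we make no claim about convergence of training.

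\paragraph{Future work.}
For the Laplace kernel, the identifiability proof of~\cite{lee} uses renormalized solutions of a continuity equation. An elementary argument in that case would be of interest.

\appendix
\section*{Appendix}

\section{Core Equivalence}
\label{app:core}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Fix $\bx$ and put $\bz=(\by-\bx)/h$. For $\norm{\bu}\le1$, the exponential series and $\norm{\bz}\le\frac12+\frac12\norm{\bz}^2$ give
\begin{equation}
\label{eq:series}
\bigl|e^{\inner{\bu}{\bz}}-1-\inner{\bu}{\bz}\bigr|
\le\norm{\bu}^2e^{\norm{\bz}}
\le2\norm{\bu}^2e^{\norm{\bz}^2/2}.
\end{equation}
Multiply by $k_h(\bx,\by)=e^{-\norm{\bz}^2/2}$. Since $k_h(\bx+h\bu,\by)=e^{-\norm{\bz-\bu}^2/2}$, the result is
\[
\bigl|e^{\norm{\bu}^2/2}k_h(\bx+h\bu,\by)-k_h(\bx,\by)-k_h(\bx,\by)\inner{\bu}{\bz}\bigr|\le2\norm{\bu}^2.
\]
The first two terms are bounded in $\by$, hence so is the third. Thus $\bV_\mu(\bx)$ exists for every $\mu\in\mathcal P(\R^d)$, and averaging over $\by\sim\mu$ gives~\eqref{eq:key}. As $e^{\norm{\bu}^2/2}=1+O(\norm{\bu}^2)$,
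\[
\mu_\kde(\bx+h\bu)=\mu_\kde(\bx)+\inner{h\bu}{h^{-2}\mu_\kde(\bx)\bV_\mu(\bx)}+O(\norm{\bu}^2).
\]
By definition, $\mu_\kde$ is differentiable at $\bx$ with gradient $h^{-2}\mu_\kde(\bx)\bV_\mu(\bx)$. Dividing by $\mu_\kde(\bx)>0$ gives $\bV_\mu=h^2\nabla\log\mu_\kde$. Subtract the case $\mu=q$ from the case $\mu=p$.
\end{proof}

\section{The KL Velocity}
\label{app:kl}

\begin{proof}[Proof of Corollary~\ref{cor:kl}]
The densities $\bar p,\bar q$ are positive, and differentiable by Theorem~\ref{thm:core}. Put $\Phi=1+\log(\bar q/\bar p)$. Take $\eta$ as in Definition~\ref{def:velocity} and write $a=\epsilon\eta$. On the support of $\eta$, the function $\bar q$ has a positive lower bound, so $\bar q+a>0$ for small $|\epsilon|$. Pointwise,
\[
(\bar q+a)\log\frac{\bar q+a}{\bar p}-\bar q\log\frac{\bar q}{\bar p}-a\Phi
=(\bar q+a)\log\Bigl(1+\frac a{\bar q}\Bigr)-a.
\]
Because $s/(1+s)\le\log(1+s)\le s$ for $s>-1$, the right side lies in $[0,a^2/\bar q]$. Its integral is therefore $O(\epsilon^2)$, and $\Phi$ is a first variation. By Theorem~\ref{thm:core},
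\[
-\nabla\Phi=\nabla\log p_\kde-\nabla\log q_\kde=h^{-2}\bV_{p,q}.\qedhere
\]
\end{proof}

\section{Identifiability}
\label{app:ident}

\begin{proof}[Proof of Corollary~\ref{cor:ident}]
By Theorem~\ref{thm:core}, $\log(\bar p/\bar q)$ has zero gradient on $\R^d$ and so is constant. Both densities integrate to one, so $\bar p=\bar q$. With $\sigma=p-q$, this says $g_{h^2}*\sigma\equiv0$.

For any $t>0$, the function $g_{t/2}$ is even and $g_{t/2}*g_{t/2}=g_t$. Hence
\[
\int(g_{t/2}*\sigma)^2\dd\bx
=\iint g_t(\by-\by')\dd\sigma(\by)\dd\sigma(\by')
=\int(g_t*\sigma)\dd\sigma,
\]
where Fubini's theorem applies because $g_t$ is bounded and $|\sigma|$ is finite. The function $g_{t/2}*\sigma$ is continuous, by Theorem~\ref{thm:core} at bandwidth $\sqrt{t/2}$. So $g_t*\sigma\equiv0$ implies $g_{t/2}*\sigma\equiv0$. By induction, $g_t*p=g_t*q$ for $t=2^{-n}h^2$ and every $n\ge0$.

Let $\varphi$ be bounded and $1$-Lipschitz. Adding independent $\mathcal N(0,tI)$ noise to a random vector changes the expectation of $\varphi$ by at most $\sqrt{td}$. Therefore
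\[
\bigl|\E_p[\varphi]-\E_q[\varphi]\bigr|\le2h\sqrt{2^{-n}d}\qquad\text{for every }n,
\]
and $\E_p[\varphi]=\E_q[\varphi]$. By scaling, this holds for every bounded Lipschitz function. Applying it to $\max\{0,1-m\operatorname{dist}(\cdot,C)\}$ and letting $m\to\infty$ gives $p(C)=q(C)$ for every nonempty closed set $C$. Thus $p=q$.
\end{proof}

\end{document}
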